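\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\vA}{\mathbf A}\newcommand{\vB}{\mathbf B}
\newcommand{\vE}{\mathbf E}\newcommand{\vM}{\mathbf M}
\newcommand{\vN}{\mathbf N}\newcommand{\vP}{\mathbf P}
\newcommand{\vQ}{\mathbf Q}\newcommand{\vS}{\mathbf S}
\newcommand{\vU}{\mathbf U}\newcommand{\vW}{\mathbf W}
\newcommand{\vX}{\mathbf X}\newcommand{\vZ}{\mathbf Z}
\newcommand{\vx}{\mathbf x}\newcommand{\vy}{\mathbf y}
\newcommand{\vone}{\mathbf 1}
\newcommand{\GD}{\boldsymbol\Delta}
\newcommand{\GL}{\boldsymbol\Lambda}
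\newcommand{\nmin}{n_{\min}}
\DeclareMathOperator{\Diag}{Diag}

\title{Spectral Clustering for Multiple Sparse Networks:\\ A Short Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several sparse networks share their nodes and their communities, the communities can be estimated by summing the adjacency matrices, deleting the nodes of high degree, and applying spectral clustering. Bhattacharyya and Chatterjee (2018) bounded the error of this method for $T$ stochastic block model networks on $n$ nodes. We give a short, self-contained proof of their bound. Probability enters once, through a Chernoff bound for the number of edges between two sets of nodes. An integral over level sets then gives the required spectral norm estimate. The same proof improves the error rate from $d^{-1/2}$ to $d^{-3/4}$, where $d$ is the degree scale of the summed network. We also show that for graphs without loops the original statement needs a proviso, which is automatic when $T\le n^3$.
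\end{abstract}

\section{Introduction}
\label{sec_intro}

Network data often consist of several graphs on one set of nodes, such as the snapshots of a time-evolving network or the layers of a multi-layer network. Each graph may be too sparse to reveal the communities, although the graphs together determine them well. Spectral methods for this problem have been studied under multi-layer versions of the stochastic block model \cite{HLL83}; see \cite{HXA14,PC17,BC20,LL20}. Bhattacharyya and Chatterjee \cite{BC18} apply spectral clustering to the sum of the adjacency matrices after deleting the nodes of high degree. Their main result \cite[Theorem 3.1]{BC18} gives consistency even if the degrees of the summed network diverge arbitrarily slowly.

The difficulty in such a theorem is to bound the spectral norm of the centered adjacency matrix after the deletion. There are two standard approaches. The first is the method of Kahn and Szemer\'edi \cite{FKS89}, developed in \cite{FO05,LR15,CRV15} and recently, for tensors, in \cite{ZZ26}. It discretizes the sphere, splits pairs of coordinates into light and heavy pairs, and controls the heavy pairs by a discrepancy property. The proof in \cite{BC18} is of this kind. It groups coordinates dyadically, treats six classes of heavy pairs, and uses further tail bounds for the average degree and for the number of deleted nodes. The second approach, due to Le, Levina and Vershynin \cite{LLV17}, combines Grothendieck--Pietsch factorization with an iterative decomposition of the graph.

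We follow a route from the theory of expanders. Bilu and Linial \cite[Lemma 3.3]{BL06} showed that the norm of a matrix with bounded absolute row sums is controlled, up to a logarithm, by its bilinear form on indicator vectors. They combined this with a Chernoff bound to study random signings of graphs. Related inequalities appear in \cite{BN04,Lev14}. Our Lemma \ref{levelsets} is a two-term variant of their lemma, proved here by integrating over level sets. That device is familiar from Cheeger's inequality, and we recall a similar use of random thresholds in Trevisan's online exposition of the Bilu--Linial lemma. Union bounds over pairs of sets, as in our Lemma \ref{discrepancy}, are also standard \cite{FO05,LLV15}. The passage from the norm bound to the clustering error follows Davis and Kahan \cite{DK70} and Lei and Rinaldo \cite{LR15}, as it does in \cite{BC18}.

\subsection{Contribution of this work}
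\begin{itemize}
\item[(a)] We show that the theorem is a deterministic consequence of one inequality for centered edge counts, namely \eqref{eq_disc}. It locates the deletion threshold, counts the deleted nodes and bounds the spectral norm. The proof needs no net, no light and heavy pairs, no factorization theorem and no graph decomposition. It assumes none of the results cited above.
\item[(b)] The proof gives a better error rate and a smaller failure probability than those stated in \cite{BC18}.
\item[(c)] Our statement excludes one corner of the parameter range, which requires more than $n^3$ networks. Some exclusion is necessary, because the statement in \cite{BC18} has a counterexample there (Remark \ref{counterexample}). If loops are allowed, nothing has to be excluded (Remark \ref{loops}).
\end{itemize}

\subsection{Structure of the paper}
Section \ref{sec_method} recalls the model and the algorithm. Section \ref{sec_theory} states and proves the theorem. The perturbation and $K$-means lemma is proved in the Appendix.

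\section{Community Detection Algorithm}
\label{sec_method}

\subsection{Notations}
Write $[n]=\{1,\dots,n\}$, and let $\mathcal M_{n,K}$ be the set of $n\times K$ zero-one matrices with a single $1$ in each row. The Euclidean, spectral and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|$ and $\|\cdot\|_F$. The indicator vector of a set $I$ is $\vone_I$. For a matrix $\vM$, the submatrix with rows $I$ and columns $J$ is $\vM_{I,J}$, where $*$ stands for all indices. The sum of its entries is
\[ \vM(I,J):=\vone_I^\top\vM\vone_J . \]

\subsection{Dynamic Stochastic Block Model}
Each node $i\in[n]$ has a label $z_i\in[K]$, and $\vZ\in\mathcal M_{n,K}$ is the corresponding membership matrix. If the labels are random, we condition on them. Community $a$ has $n_a\ge1$ nodes, and $\nmin:=\min_a n_a$. In the dynamic stochastic block model (DSBM) one observes symmetric matrices $\vA^{(1)},\dots,\vA^{(T)}$ with zero diagonal and independent entries
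\[ A^{(t)}_{ij}\sim \mathrm{Bernoulli}\big(B^{(t)}_{z_iz_j}\big),\qquad i<j,\ t\in[T], \]
where the $\vB^{(t)}$ are symmetric $K\times K$ matrices. Let $\alpha$ be the largest entry and $\lambda\alpha$ the smallest eigenvalue occurring among the $\vB^{(t)}$. As in \cite{BC18}, we assume $\lambda>0$. Then $\lambda\alpha\le B^{(t)}_{aa}\le\alpha$, so $\lambda\le1$. Throughout,
\[ d:=Tn\alpha . \]

\subsection{Spectral Clustering for Sum of Adjacency Matrices}
The method of \cite{BC18} takes as input the networks, the number $K$ and a tolerance $\epsilon>0$.

\medskip
\noindent\fbox{\parbox{.96\textwidth}{
\textbf{Algorithm 1.}
\begin{enumerate}
\item Form $\vA_0:=\sum_t\vA^{(t)}$ and its average row sum $T\bar d:=\vA_0([n],[n])/n$.
\item Let $V$ be the set of nodes whose row sum in $\vA_0$ is at most $e(T\bar d)^{5/4}$. Put $n':=|V|$ and $\vA:=(\vA_0)_{V,V}$.
\item Let the columns of $\hat\vU\in\R^{n'\times K}$ be orthonormal eigenvectors of $\vA$ for its $K$ eigenvalues of largest absolute value.
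\item Find $\hat\vZ\in\mathcal M_{n',K}$ and $\hat\vX\in\R^{K\times K}$ such that $\|\hat\vZ\hat\vX-\hat\vU\|_F^2$ is at most $1+\epsilon$ times its minimum over all such pairs.
\item Extend $\hat\vZ$ to $\hat\vZ_0\in\mathcal M_{n,K}$ by giving label $1$ to the nodes outside $V$.
\end{enumerate}}}
\medskip

Let $f_a$ be the proportion of community $a$ that $\hat\vZ_0$ misclassifies, after the estimated labels have been permuted to minimize $\sum_a f_a$. Note that $\sum_a f_a\le K$ always.

\section{Theoretical Justification}
\label{sec_theory}

\subsection{Consistency of Spectral Clustering under DSBM}

Part (a) below is the bound of \cite[Theorem 3.1]{BC18}. Part (b) is the sharper bound from which we derive it.

\begin{thm}\label{main}
Apply Algorithm 1 to networks from the DSBM with $n\ge2K$ and $d=Tn\alpha\ge(46K/\lambda)^5$. For all $\epsilon>0$ and $c\in(0,1)$ there are constants $C_1=C_1(\epsilon,c)$ and $C=C(\epsilon)$ with the following properties.
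\begin{itemize}
\item[(a)] Suppose that $\lambda\nmin\ge3$ or $d\le n^4$. Then
\begin{equation}\label{eq_BC}
\sum_{a\in[K]}f_a\le\Big(\frac{\nmin}{n}\Big)^{-1}e^{-(1-c)d}
+C_1\Big(\frac{\nmin}{n}-e^{-(1-c)d}\Big)^{-2}K\lambda^{-2}d^{-1/2}
\end{equation}
with probability at least $1-n^{-d^{1/4}}\ge1-5\exp(-c\min\{d\lambda,\log n\})$.
\item[(b)] Suppose that $g:=(\lambda\nmin-2)/n>0$, and let $1\le r\le d^{1/4}$. Then, with probability at least $1-n^{-r}$,
\[ \sum_{a\in[K]}f_a\le CKr\,g^{-2}d^{-3/4}. \]
\end{itemize}
In particular, for fixed $K$ and $\lambda$ and communities of comparable sizes, $\sum_af_a\to0$ in probability as $n\to\infty$ whenever $Tn\alpha\lambda\to\infty$. This also holds for bounded $n$ if $\lambda\nmin\ge3$.
\end{thm}

\begin{rem}\label{counterexample}
The proviso in (a) is absent from \cite{BC18}, but it cannot be dropped. The argument there compares $\vA$ with a matrix of rank $K$, whose diagonal has norm up to $T\alpha=d/n$. This is absorbed in an error of order $d^{3/4}$, which requires $d=O(n^4)$.

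For a counterexample, fix an even $n$ with $5n^{-c}<1$, take two communities of size $n/2$, and let
\[ \vB^{(t)}=\frac12\begin{pmatrix}1&1-\lambda\\1-\lambda&1\end{pmatrix},\qquad 0<\lambda n/2<2 . \]
The matrix $2\E\vA^{(1)}$ has eigenvalue $n-1-\lambda n/2>1$ on constant vectors, and eigenvalue $-1$ on vectors that sum to zero over each community. The remaining eigenvalue $\lambda n/2-1$, whose eigenvector separates the communities, is the smallest in absolute value.

Now let $T\to\infty$. Almost surely $\vA_0/T\to\E\vA^{(1)}$, and eventually no node is deleted. Hence $\hat\vU=(\pm n^{-1/2}\vone_{[n]},\mathbf v_T)+o(1)$, where $\mathbf v_T$ is a unit vector that sums to zero over each community. The true partition has $K$-means cost $1+o(1)$. Isolating the coordinate of $\mathbf v_T$ of largest absolute value costs at most $1-1/n+o(1)$. So the exact minimizer, which is a valid output for every $\epsilon$, eventually has $\sum_af_a\ge2/n$. The right side of \eqref{eq_BC}, however, tends to $0$.
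\end{rem}

\subsubsection{Proof of Theorem \ref{main}}

Put $\vW:=\vA_0-\E\vA_0$ and $\vP:=(\E\vA_0)_{V,V}$, so that $\vA-\vP=\vW_{V,V}$. Let $n_a'$ be the number of nodes of community $a$ in $V$, and let $\nmin':=\min_an_a'$. We use the following two statements. The first is deterministic and is proved in the Appendix. The second is proved in Section \ref{sec_norm}.

\begin{lem}\label{misclassify}
If $\gamma:=T\alpha(\lambda\nmin'-2)>0$, then
\[ \sum_{a\in[K]}f_a\le\frac{n-n'}{\nmin}+64(2+\epsilon)K\,\frac{\|\vA-\vP\|^2}{\gamma^2}. \]
\end{lem}

\begin{thm}\label{normbd}
Let $n\ge2K$, $d\ge(46K/\lambda)^5$ and $1\le r\le d^{1/4}$. With probability at least $1-n^{-r}$,
\[ n-n'\le 34rn/d\qquad\text{and}\qquad\|\vA-\vP\|\le100\sqrt r\,d^{5/8}. \]
\end{thm}

\begin{proof}[Proof of Theorem \ref{main}]
(b) Take $C\ge68$. Since $\sum_af_a\le K$, we may assume $rd^{-3/4}\le g^2/68$. Work on the event of Theorem \ref{normbd}. As $g\le1$, we have $n-n'\le gn/2$, and so
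\[ \gamma\ge T\alpha\big(gn-(n-n')\big)\ge gd/2 . \]
Lemma \ref{misclassify} and $\nmin\ge gn$ now give
\[ \sum_af_a\le\frac{34r}{gd}+64(2+\epsilon)K\,\frac{10^4\,r\,d^{5/4}}{(gd/2)^2}\le CKr\,g^{-2}d^{-3/4}. \]

(a) Write $\rho=\nmin/n$ and $\eta=e^{-(1-c)d}$, and take $C_1=\max\{9C,1/(1-c)\}$. If $\eta\ge\rho$, then $(\rho-\eta)^{-2}\ge\eta^{-2}\ge(1-c)d$, so the right side of \eqref{eq_BC} is at least $K$. If $\eta<\rho$, it suffices to show
\[ \sum_af_a\le 9CK(\lambda\rho)^{-2}d^{-1/2}. \]
When $\lambda\nmin\ge3$, we have $g\ge\lambda\rho/3$, and this follows from (b) with $r=d^{1/4}$. When $\lambda\nmin<3$ and $d\le n^4$, the right side is again at least $K$.
\end{proof}

\subsubsection{A large deviation estimate}

The next lemma is the only probabilistic step. A union bound over sets of size $m$ costs about $m\log(en/m)$ in the exponent. We take the Chernoff parameter proportional to the same logarithm, so that no logarithm remains in the result.

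\begin{lem}\label{discrepancy}
Let $r\ge1$. With probability at least $1-n^{-r}$,
\begin{equation}\label{eq_disc}
|\vW(I,J)|\le6\sqrt{rd\,|I||J|}+16r\max\{|I|,|J|\}\qquad\text{for all }I,J\subset[n].
\end{equation}
\end{lem}

\begin{proof}
By symmetry we may assume $1\le\ell:=|I|\le m:=|J|$. We have
\[ \vW(I,J)=\sum_t\sum_{i<j}w_{ij}\big(A^{(t)}_{ij}-\E A^{(t)}_{ij}\big),\qquad w_{ij}\in\{0,1,2\},\quad\sum_{i<j}w_{ij}\le\ell m . \]
A Bernoulli variable $\xi$ with mean $p\le\alpha$ satisfies $\log\E e^{u(\xi-p)}\le p(e^u-1-u)\le\alpha u^2e^{|u|}/2$. Put $L=\log(en/m)$ and $\theta=L/k$, where $k\ge4$. Using $w_{ij}^2\le2w_{ij}$, $m/n=e^{1-L}$ and $Le^{1-L/2}\le2$, we get
\[ \log\E e^{\pm\theta\vW(I,J)}\le d\ell\,\frac mn\,\theta^2e^{2\theta}
\le\theta\,\frac{d\ell}{k}\,Le^{1-L/2}\le\theta\,\frac{2d\ell}{k}. \]
By Markov's inequality,
\[ \pr\big(|\vW(I,J)|>2d\ell/k+4rkm\big)\le2e^{-4rkm\theta}=2(en/m)^{-4rm}. \]
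For $k=4+\sqrt{d\ell/(rm)}$, the threshold $2d\ell/k+4rkm$ is at most the right side of \eqref{eq_disc}. There are at most $(en/m)^{2m}$ pairs with $|I|\le|J|=m$, and $(en/m)^m\ge en$ for $m\in[n]$. So \eqref{eq_disc} fails with probability at most
\[ \sum_{m=1}^n2(en/m)^{-2rm}\le2n(en)^{-2r}\le n^{-r}.\qedhere \]
\end{proof}

\subsubsection{Proof of Theorem \ref{normbd}}
\label{sec_norm}

We pass from sets to vectors by the following variant of the Bilu--Linial lemma.

\begin{lem}\label{levelsets}
Let $\vM$ be a real symmetric matrix with $\sum_j|M_{ij}|\le D$ for every $i$. Suppose that $\beta\ge0$, $0<\kappa\le D$ and
\[ |\vM(I,J)|\le\beta\sqrt{|I||J|}+\kappa\max\{|I|,|J|\}\qquad\text{for all }I,J. \]
Then $\|\vM\|\le6\sqrt{\kappa D}+\beta\log(D/\kappa)$.
\end{lem}

\begin{proof}
Let $\vx,\vy$ be nonnegative unit vectors, with level sets $I_s=\{i:x_i>s\}$ and $J_s=\{j:y_j>s\}$. Then
\[ \vx^\top\vM\vy=\int_0^\infty\!\!\int_0^\infty\vM(I_s,J_{s'})\,ds\,ds' . \]
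On the region $s'\le s$, substitute $s'=us$. The contribution of this region is at most $\frac12\int_0^1F(u)\,du$ in absolute value, where
\[ F(u):=\int_0^\infty|\vM(I_s,J_{us})|\,2s\,ds . \]
Note that $\int_0^\infty|I_s|\,2s\,ds=\|\vx\|_2^2=1$ and $\int_0^\infty|J_{us}|\,2s\,ds=u^{-2}$. The row sums give $|\vM(I,J)|\le D|I|$, so $F(u)\le D$. The hypothesis and the Cauchy--Schwarz inequality give $F(u)\le\beta/u+\kappa(1+u^{-2})$. The region $s\le s'$ is handled by exchanging $\vx$ and $\vy$. Therefore
\[ |\vx^\top\vM\vy|\le\int_0^1\min\Big\{D,\ \frac\beta u+\frac{2\kappa}{u^2}\Big\}\,du
\le3\sqrt{\kappa D}+\frac\beta2\log\frac D\kappa , \]
where we split the integral at $u=\sqrt{\kappa/D}$. For arbitrary unit vectors, separate the positive and negative parts. This costs a factor $(\|\vx_+\|_2+\|\vx_-\|_2)(\|\vy_+\|_2+\|\vy_-\|_2)\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{normbd}]
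Assume \eqref{eq_disc}. We apply it three times. Since it holds for all sets at once, the sets may depend on the data.

\emph{The threshold.} Taking $I=J=[n]$ gives $|T\bar d-\E T\bar d|\le6\sqrt{rd}+16r\le22d^{5/8}$. Counting only edges inside communities for the lower bound, we have
\[ d\ge\E T\bar d\ge\frac{T\lambda\alpha}{n}\sum_an_a(n_a-1)\ge T\lambda\alpha\Big(\frac nK-1\Big)\ge\frac{d\lambda}{2K}\ge23d^{4/5}. \]
Hence $d^{4/5}\le T\bar d\le2d$, and the threshold $e(T\bar d)^{5/4}$ lies between $ed$ and $7d^{5/4}$.

\emph{The deleted nodes.} Let $H=[n]\setminus V$. Each node of $H$ has row sum more than $ed$ in $\vA_0$ and at most $d$ in $\E\vA_0$. Thus
\[ (e-1)d|H|\le\vW(H,[n])\le6\sqrt{rd|H|n}+16rn\le\tfrac12d|H|+34rn , \]
which gives $|H|\le34rn/d$.

\emph{The norm.} The absolute row sums of $\vW_{V,V}=\vA-\vP$ are at most $7d^{5/4}+d\le8d^{5/4}$. Apply Lemma \ref{levelsets} with $D=8d^{5/4}$, $\beta=6\sqrt{rd}$ and $\kappa=16r$. Since $\log d\le3d^{1/8}$,
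\[ \|\vA-\vP\|\le68\sqrt r\,d^{5/8}+\tfrac{15}{2}\sqrt{rd}\,\log d\le100\sqrt r\,d^{5/8}.\qedhere \]
\end{proof}

\begin{rem}\label{loops}
Suppose that loops are drawn in the same way as the other edges. Lemma \ref{discrepancy} and Theorem \ref{normbd} keep their proofs, with sums over $i\le j$. The diagonal correction in the Appendix disappears, so the term $-2$ can be removed from $\gamma$ and from $g$. Then $g=\lambda\nmin/n$, and Theorem \ref{main}(a) holds with no proviso.
\end{rem}

\section{Conclusion and Future Works}

The error bound for Algorithm 1 follows from the single inequality \eqref{eq_disc}. The estimate for $\|\vA-\vP\|$ uses only that the edges are independent, that their probabilities are at most $\alpha$, and that $d\ge46^5$, which already gives $T\bar d\le d+22d^{5/8}\le2d$. It therefore holds also in the degree-corrected model of \cite{BC18}. We have not revisited the analysis of spherical clustering given there for that model.

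\subsection{Future Works}
For a general deletion threshold $D\ge d$ and large $d$, Lemmas \ref{discrepancy} and \ref{levelsets} with $r=1$ give the norm bound $O(\sqrt D+\sqrt d\log D)$. When $D\ge d^{1+\delta}$ for a fixed $\delta>0$, this is $O(\sqrt D)$, the order obtained for a single network in \cite{LLV17}. When $D=O(d)$, it is weaker than the bounds of \cite{FO05,LLV17} by a factor $\log d$. That loss plays no role in Theorem \ref{main}, but it would be interesting to remove it by an equally short argument.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{misclassify}}

The argument is the usual one \cite{DK70,LR15}. We take care of two details: the diagonal of $\vP$ is zero, and $K$-means may miss a community altogether.

\begin{proof}
\emph{The eigenspace.} Put $\vS=\sum_t\vB^{(t)}$, $\GD=\Diag(\sqrt{n_1'},\dots,\sqrt{n_K'})$ and $\vU=\vZ_{V,*}\GD^{-1}$. The columns of $\vU$ are orthonormal, and
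\[ \vP=\vU\GD\vS\GD\vU^\top-\Diag(S_{z_iz_i}:i\in V). \]
Hence $\vP\vU=\vU\GL$ for the symmetric matrix $\GL=\GD\vS\GD-\Diag(S_{11},\dots,S_{KK})$, whose eigenvalues are at least $T\alpha(\lambda\nmin'-1)=T\alpha+\gamma$. Also $\|\vP\vx\|_2\le T\alpha\|\vx\|_2$ whenever $\vU^\top\vx=0$.

Let $\vE=\vA-\vP$. Complete $\hat\vU$ by $\hat\vU_\perp$ to an orthonormal eigenbasis of $\vA$, with $\vA\hat\vU_\perp=\hat\vU_\perp\hat\GL$. The min-max principle for singular values gives $\|\hat\GL\|\le T\alpha+\|\vE\|$. The matrix $\vN=\hat\vU_\perp^\top\vU$ satisfies $\|\vN\|\le1$ and $\vN\GL=\hat\GL\vN-\hat\vU_\perp^\top\vE\vU$. Therefore
\[ (T\alpha+\gamma)\|\vN\|\le\|\vN\GL\|\le T\alpha\|\vN\|+2\|\vE\| , \]
so $\|\vN\|\le2\|\vE\|/\gamma$. Let $\sigma_1,\dots,\sigma_K\in[0,1]$ be the singular values of $\vU^\top\hat\vU$, and let $\vQ$ be an orthogonal factor in its polar decomposition. Then
\[ \|\hat\vU-\vU\vQ\|_F^2=2\sum_a(1-\sigma_a)\le2\sum_a(1-\sigma_a^2)=2\|\vN\|_F^2\le8K\|\vE\|^2/\gamma^2 . \]

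\emph{The clusters.} The matrix $\vU\vQ=\vZ_{V,*}\GD^{-1}\vQ$ is a competitor in step 4 of Algorithm 1. Hence
\[ \|\hat\vZ\hat\vX-\vU\vQ\|_F^2\le2\|\hat\vZ\hat\vX-\hat\vU\|_F^2+2\|\hat\vU-\vU\vQ\|_F^2\le16(2+\epsilon)K\|\vE\|^2/\gamma^2 . \]
The rows of $\vU\vQ$ in community $a$ all equal $\vQ_{a,*}/\sqrt{n_a'}$. Let $O_a$ be the open ball of radius $(2n_a')^{-1/2}$ about this point. The points for $a\ne b$ are at distance $(1/n_a'+1/n_b')^{1/2}$, so the balls are disjoint. Call the $K$ rows of $\hat\vX$ \emph{centers}. Call a node $i\in V$ \emph{bad} if the center assigned to it lies outside $O_{z_i}$. If community $a$ has $m_a$ bad nodes, then
\[ \delta:=\sum_a\frac{m_a}{n_a'}\le2\|\hat\vZ\hat\vX-\vU\vQ\|_F^2 . \]

If $O_a$ contains no center, then $m_a=n_a'$, so there are at most $\delta$ such balls. As there are $K$ centers and $K$ balls, at most $\delta$ balls contain two or more centers. Whenever $O_a$ contains exactly one center, give that center the label $a$, and extend this to a permutation of the labels. A misclassified node of $V$ is then either bad or in one of the at most $\delta$ communities whose ball has several centers. So the nodes of $V$ contribute at most $2\delta\le64(2+\epsilon)K\|\vE\|^2/\gamma^2$ to $\sum_af_a$. The deleted nodes contribute at most $(n-n')/\nmin$.
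\end{proof}

\end{document}
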